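# A Short Proof of the Linear Convergence of an Improved Reduced Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou [1] added step parameters $\rho_k$ to Wang's reduced gradient method [2] for the problem

$$(P)\qquad \min_{x\in R} f(x),\qquad R=\{x\in E^n\mid Ax=b,\ x\ge 0\},$$

and proved linear convergence when $R$ is non-degenerate and $f$ is twice continuously differentiable and strongly convex. That proof needs the theorem that all cluster points are Kuhn–Tucker points, for which the reader is referred to an argument in [2].

We give a direct proof that uses no cluster points, Kuhn–Tucker conditions or error bounds. A single inequality is evaluated at two points. At one point the norm attached to the current basis cancels, so the error in $f$ decreases geometrically from the first iteration, across changes of basis. At the other point we get the contraction asserted in [1]. Both evaluations are familiar from the theory of projected gradient methods [4, 5].

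As in [1], two properties of the pivoting subroutine are quoted from Yue and Han [3]. They do not involve $f$. We also prove them for an explicit pivoting rule.

## I Hypotheses and Notations

Let $A$ be an $m\times n$ matrix of rank $m$, with $1\le m<n$. (For $m=n$ there is at most one feasible point.) Vectors carry the Euclidean norm and matrices the spectral norm. The hypotheses keep their labels from [1].

**(H1)** $R$ is nonempty, and each of its extreme points has exactly $m$ positive coordinates.

**(H3)** $f$ is twice continuously differentiable on $E^n$.

**(H5)** For some $\delta>0$ we have $y^t\nabla^2f(x)y\ge\delta\|y\|^2$ whenever $x\in R$ and $y\in E^n$.

A *basis* is a set $I$ of $m$ indices whose columns form a nonsingular submatrix $A^I$. Its complement is $\bar I$. Put $T(I)=(A^I)^{-1}A$, with entries $T_i^j$ for $i\in I$ and $1\le j\le n$. The columns in $\bar I$ form the matrix $T^{\bar I}$, whose rows are $T_i^{\bar I}$.

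If $Av=0$, then $v_I=-T^{\bar I}v_{\bar I}$. At an iterate $x^k$ with basis $I_k$ we write

$$|v|_k=\|v_{\bar I_k}\|,\qquad B_k=(T^{\bar I_k})^tT^{\bar I_k},\qquad g^k=\nabla_{\bar I_k}f(x^k)-(T^{\bar I_k})^t\nabla_{I_k}f(x^k).$$

Thus $g^k$ is the reduced gradient. With $E$ the unit matrix, $Av=0$ implies

$$\nabla f(x^k)^tv=(g^k)^tv_{\bar I_k},\qquad |v|_k^2\le\|v\|^2\le\|E+B_k\|\,|v|_k^2. \tag{1.1}$$

## II Algorithm

The bases in [1] are supplied by the pivoting subroutine of [3]. Under (H1) it terminates at each call and has the following properties.

**(P1)** There is $\sigma>0$ such that $x_i^k\ge\sigma$ for all $k$ and all $i\in I_k$.

**(P2)** If $\{x^k\}$ converges, then $I_k$ is eventually constant.

Property (P1) holds because the basic variables exceed $\varepsilon_k/2$, where the positive thresholds $\varepsilon_k$ are eventually constant [3, proof of Proposition 4]. Property (P2) is [3, Theorem 7]. We take these statements of [3] in the form reported in [1].

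Our theorems hold for every rule with (P1) and (P2). For a version of the method that needs nothing from [3], one can use the following threshold rule. It is modelled on the idea of [3], but is not claimed to be the same subroutine.

**Threshold rule** Take a feasible point $x$, together with the basis $I$ and the number $\varepsilon>0$ left by the previous call (arbitrary at the first call). While some $r\in I$ has $x_r\le\varepsilon/2$, replace $r$ by an index $s\notin I$ with $T_r^s\ne0$ and $x_s>\varepsilon$; if there is no such $s$, halve $\varepsilon$ instead.

**Lemma 1** Under (H1), along any sequence of feasible points, the threshold rule terminates at each call and satisfies (P1) and (P2).

**Proof** Let $R$ have $N$ extreme points, and let $N\gamma$ be the least positive coordinate occurring among them. Each $x\in R$ is a convex combination of extreme points plus a nonnegative vector, so $x\ge v/N$ for some extreme point $v$. By (H1) the support $J$ of $v$ is a basis, and $x_j\ge\gamma$ for $j\in J$.

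Suppose that $\varepsilon<\gamma$ and that $x_r\le\varepsilon/2$ with $r\in I$. Then $r\notin J$. Row $r$ of the nonsingular matrix $(A^I)^{-1}A^J$ has an entry $T_r^s\neq0$ with $s\in J$. Since $T_r^j=0$ for $j\in I\setminus\{r\}$, we have $s\notin I$, so an exchange is available.

Hence $\varepsilon$ is halved only finitely often in the whole run. For fixed $x$ and $\varepsilon$, each exchange lowers the number of basic variables not exceeding $\varepsilon/2$. This proves termination and (P1).

If $\{x^k\}$ converges, then on some tail of the sequence $\varepsilon$ is constant and every coordinate oscillates by less than $\varepsilon/2$. An index that enters the basis on this tail can never leave it. This proves (P2). ∎

**Algorithm** Choose $x^1\in R$. For $k=1,2,\dots$ do the following.

(1) Obtain $I_k$ from a pivoting rule satisfying (P1) and (P2), and choose $\rho_k>0$.

(2) Determine $\tilde x^k$ by $A\tilde x^k=b$ and
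$$\tilde x_j^k=\max\{0,\ x_j^k-\rho_kg_j^k\}\qquad(j\in\bar I_k).$$
Put $d^k=\tilde x^k-x^k$. Stop if $d^k=0$.

(3) Put $x^{k+1}=x^k+\lambda_kd^k$, where $\lambda_k$ is the first of $1,\frac12,\frac14,\dots$ for which
$$x^{k+1}\in R,\qquad f(x^{k+1})\le f(x^k)+\tfrac12\lambda_k\nabla f(x^k)^td^k .$$

With the subroutine of [3] in step (1), this is the algorithm of [1], by (1.1).

## III Rate of convergence

The parameters are those of [1]. Put

$$\lambda_k'=\frac{\min_{i\in I_k}x_i^k}{\max_{i\in I_k}\|T_i^{\bar I_k}\|},\qquad \Omega_k=\{x\in R\mid |x-x^k|_k\le\lambda_k'\}. \tag{3.1}$$

Let $S_k$ be the least positive integer such that

$$S_k\ge n\|E+B_k\|M_k,\qquad\text{where } M_k=\max_{i,j}\ \sup_{x\in\Omega_k}\left|\frac{\partial^2f(x)}{\partial x_i\partial x_j}\right|, \tag{3.2}$$

and take

$$\rho_k=\min\{\lambda_k'/\|g^k\|,\ 1/S_k\}. \tag{3.3}$$

A quotient with zero denominator is read as $+\infty$. In (3.1) this happens only if $A^{\bar I_k}=0$. In that case there is just one basis, the basic variables never move, and $\Omega_k=R$. Then $\rho_k=1/S_1$ for all $k$, and $S_1$ must be finite for the method to be defined.

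The proof rests on comparing $f$ with the quadratic

$$q_k(y)=f(x^k)+\nabla f(x^k)^t(y-x^k)+\frac{|y-x^k|_k^2}{2\rho_k}.$$

Inequality (3.4) below is the usual three-point inequality for a projected gradient step (cf. [4, §2.2]), written in the nonbasic variables. The estimates involving (3.1)–(3.3) follow [1, Lemmas 9–12] and are proved here in full.

**Lemma 2** Under (H1), (H3) and (3.1)–(3.3), we have $\tilde x^k\in R$ and

$$f(\tilde x^k)+\frac{|y-\tilde x^k|_k^2}{2\rho_k}\le q_k(y)\qquad\text{for all } y\in R. \tag{3.4}$$

Unless the algorithm stops, $x^{k+1}=\tilde x^k$ and $f(x^{k+1})\le f(x^k)$.

**Proof** We omit the index $k$. For $j\in\bar I$ we have $|d_j|\le\rho|g_j|$, so $|d|\le\lambda'$. For $i\in I$, (3.1) then gives $|d_i|=|T_i^{\bar I}d_{\bar I}|\le x_i$. Hence $\tilde x\in R$, and the segment from $x$ to $\tilde x$ lies in $\Omega$. At each point $z$ of this segment,

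$$d^t\nabla^2f(z)d\le nM\|d\|^2\le S|d|^2\le|d|^2/\rho .$$

So $f(\tilde x)\le q(\tilde x)$ by Taylor's formula. For $y\in R$, expanding the square gives

$$q(y)-q(\tilde x)-\frac{|y-\tilde x|^2}{2\rho}=\sum_{j\in\bar I}\Big(g_j+\frac{d_j}{\rho}\Big)(y_j-\tilde x_j)\ge0. \tag{3.5}$$

Indeed, in each term either the first factor vanishes, or $\tilde x_j=0$ and both factors are nonnegative. This proves (3.4).

At $y=x$, (3.5) reads $|d|^2/\rho\le-\nabla f(x)^td$. Therefore

$$f(\tilde x)\le q(\tilde x)\le f(x)+\tfrac12\nabla f(x)^td\le f(x),$$

and step (3) accepts $\lambda=1$. ∎

**Lemma 3** Under the same hypotheses, if $\{x^k\}$ is bounded, then $\rho_*=\inf_k\rho_k>0$.

**Proof** We may assume $\lambda_k'<\infty$, since otherwise $\rho_k$ is constant. There are finitely many bases, so (P1) and the boundedness of $\{x^k\}$ keep $\lambda_k'$ between two positive constants. By (1.1), all the $\Omega_k$ lie in one bounded set. By (H3), $S_k$ and $\|g^k\|$ are therefore bounded, and (3.3) gives the claim. ∎

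Taking $y=x^*$ in (3.4) gives the local result, Theorem 4 of [1].

**Theorem 1** Let (H1) and (H3) hold, with $\rho_k$ given by (3.1)–(3.3). If $x^k\to x^*$ and $\nabla^2f(x^*)$ is positive definite, then for some basis $I_*$, some $\alpha\in(0,1)$ and some $k_0$,

$$\|x^{k+1}_{\bar I_*}-x^*_{\bar I_*}\|\le\alpha\,\|x^k_{\bar I_*}-x^*_{\bar I_*}\|\qquad(k\ge k_0). \tag{3.6}$$

**Proof** By Taylor's formula and (1.1), there is $\delta\in(0,1)$ such that, for large $k$,

$$\nabla f(x^k)^t(x^*-x^k)+\frac\delta2|x^*-x^k|_k^2\le f(x^*)-f(x^k). \tag{3.7}$$

Insert this in (3.4) with $y=x^*$:

$$f(x^{k+1})+\frac{|x^{k+1}-x^*|_k^2}{2\rho_k}\le f(x^*)+(1-\delta\rho_k)\frac{|x^k-x^*|_k^2}{2\rho_k}.$$

The values $f(x^k)$ decrease to $f(x^*)$, so $f(x^{k+1})\ge f(x^*)$. By (P2), $I_k$ eventually equals a fixed basis $I_*$. By Lemma 3, (3.6) follows with $\alpha=(1-\delta\rho_*)^{1/2}$. ∎

For convergence itself we take $y$ on the segment from $x^k$ to $x^*$, as in [5]. This gives the main result, Theorem 5 of [1], together with an estimate valid from the first iteration.

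**Theorem 2** Let (H1), (H3) and (H5) hold, with $\rho_k$ given by (3.1)–(3.3). Then $(P)$ has a unique optimal solution $x^*$. From any $x^1\in R$, the algorithm either stops at $x^*$ or generates a sequence that converges to $x^*$ and satisfies (3.6) for some basis $I_*$, some $\alpha\in(0,1)$ and some $k_0$. Moreover $0<\delta\rho_*<1$, and every iterate satisfies

$$\frac\delta2\|x^k-x^*\|^2\le f(x^k)-f(x^*)\le(1-\delta\rho_*)^{k-1}\big(f(x^1)-f(x^*)\big). \tag{3.8}$$

**Proof** By (H5),

$$f(y)\ge f(x)+\nabla f(x)^t(y-x)+\frac\delta2\|y-x\|^2\qquad(x,y\in R).$$

With $x=x^1$, this shows that $\{y\in R\mid f(y)\le f(x^1)\}$ is compact. So a minimizer $x^*$ exists, and $\rho_*>0$ by Lemmas 2 and 3. With $x=x^*$ the linear term is nonnegative, which gives uniqueness and the left half of (3.8). With $x=x^k$ and $y=x^*$, it gives (3.7) for every $k$.

Put $\theta=\delta\rho_k$. The diagonal entries of $\nabla^2f(x^k)$ are at least $\delta$, so $S_k\ge n\delta$ and $0<\theta\le1/n<1$. Hence $y=x^k+\theta(x^*-x^k)$ belongs to $R$. By (3.4) and (3.7),

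$$\begin{aligned}
f(\tilde x^k)\le q_k(y)&=f(x^k)+\theta\Big[\nabla f(x^k)^t(x^*-x^k)+\frac\delta2|x^*-x^k|_k^2\Big]\\
&\le f(x^k)-\delta\rho_k\big(f(x^k)-f(x^*)\big).
\end{aligned}$$

If the algorithm stops, then $\tilde x^k=x^k$, and this forces $x^k=x^*$. Otherwise $\tilde x^k=x^{k+1}$. The norm $|\cdot|_k$ no longer appears in the bound, so it can be iterated through any changes of basis. This gives the right half of (3.8). Thus an infinite sequence of iterates converges to $x^*$, and Theorem 1 gives (3.6). ∎

**Remark 1** Estimate (3.8) does not use (P2), so it holds even for rules that change the basis infinitely often. For a fixed norm, bounds of this form are well known; see [5, 6]. Variable metrics are treated in [7]. Luo and Tseng [8] obtain linear rates for a related class of reduced-gradient projection methods by means of a local error bound. None of these results is used above.

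**Remark 2** In the copy of [1] used here, the subscript in Theorem 5 appears as $I_*$. That theorem takes its rate from Theorem 4 of [1], which has $\bar I_*$, as in (3.6). The following example shows that the bar is necessary.

Take $n=3$, the constraint $x_1+x_2=2$, and

$$f=(x_1-1)^2+u^2+\tfrac12v^2+u\varphi(v),\qquad u=x_2-1,\quad v=x_3-1.$$

Put $v_k=(11/12)^k$. Let $u_k=0$ for odd $k$ and $u_k=\eta v_k^3$ for even $k$. Choose $\varphi$ with $\varphi(v_k)=8u_k-12u_{k+1}$ and $\varphi'(v_k)=0$, as a sum of disjoint smooth bumps of widths proportional to $v_k$. Their heights are $O(\eta v_k^3)$, so $\varphi$ is $C^2$ with $C^2$-norm $O(\eta)$.

For small $\eta>0$, (H5) holds and $x^*=(1,1,1)^t$. Starting from $(u_1,v_1)$, the algorithm has $\rho_k=1/12$ and iterates $(u_k,v_k)$, whichever of the bases $\{1\}$, $\{2\}$ it uses. The error in the basic variable is $|u_k|$. It is alternately zero and positive, so it does not eventually contract at every step.
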